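# Exploration as Backward Replay: A Short Proof of Thrun's Polynomial Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A local, counter-based exploration rule suffices to learn an optimal policy with polynomially many actions in every finite, ergodic, deterministic task with a goal state (Thrun, 1992). This paper derives that theorem from two lemmata of a few lines each. The first says that a counter of size $k$ certifies that the learning rule has been applied, in reverse order, along every walk of $k$ states starting there. The second, a classical telescoping sum, says that some counter soon becomes large. One large counter then certifies exploration, system identification and dynamic programming at once, so the proof needs no phases, restarts or repeated sweeps. For $n$ states, $d$ actions per state and depth $l$, it gives a bound of $(2l+1)(d+1)n$ actions, or $(2l+1)n$ with an action model.

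**Keywords:** reinforcement learning, counter-based exploration, real-time search, asynchronous dynamic programming.

## 1 Introduction

An agent that learns by acting moves forward along the transitions of its environment, while information about reward has to travel backward along them. If the agent may only update the state it occupies, visiting every state is not enough. The visits must also come in a suitable order.

Earlier proofs impose this order from outside, by repeating the exploration many times or by alternating between two searches. This paper shows that a standard counter update produces the order by itself.

Section 2 illustrates the idea and states the results. Section 3 compares the argument with earlier ones and credits its ingredients, and Section 4 discusses its scope. The complete proofs are in the Appendix and use no outside results.

## 2 The role of counters in learning

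Take three states on a one-way ring $1\to2\to3\to1$, with all counters at zero and the agent at state 1. Before each move, the agent applies its learning rule at the current state and sets that state's counter to one more than the counter of the next state. After two laps, the learning rule has been applied in the order $1,2,3,1,2,3$, and the counters are $(2,3,3)$.

Two things can be read off these numbers. First, state 2 has counter 3, and the three-state walk $2,3,1$ starting there occurs *backward* in the agent's history, as the subsequence $1,3,2$. Second, the counters of the two unoccupied states add up to 6, the number of actions taken. The proof consists of these two observations in general form.

We use Thrun's setting. The environment is deterministic, with $n\ge2$ states and at most $d$ actions per state. It is *ergodic* with *depth* $l$: each state can be reached from each other state within $l$ actions. The reward is 1 at a goal state and 0 elsewhere, and the agent observes its current state and reward. An *action model* lists the outcomes of actions. A rule is *local* if it consults only the current state and its known successors and spends $O(d)$ time per action.

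**Theorem (Thrun, 1992, Theorem 3):** *In every such task, a suitable local counter-based rule finds an optimal policy within $O((d^2l+l^2)n^2)$ actions, and within $O(l^2n^2)$ actions if it is given a complete action model.*

To treat both cases together, let $u$ be the number of state-action pairs whose outcome is initially unknown. Then $u\le dn$ always, and $u=0$ with a complete model. Thrun's theorem is contained in the following one.

**Theorem 1 (Complexity of learning an optimal policy):** *There are a local counter-based exploration rule and a local learning rule which, in every such task, find a policy that is optimal at all states within $(2l+1)(n+u)$ actions.*

The exploration rule is essentially Thrun's with one instruction deleted, namely the increment on entering a state. Since Thrun's appendix restates the theorem for his particular rule, we cover that rule as well.

**Theorem 2 (Complexity with the original counters):** *With Thrun's exploration rule, the same conclusion holds within $(2l+2)\,n\,(n+u)$ actions of one uninterrupted run.*

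This is $O(dln^2)$ in general and $O(ln^2)$ with a model, again within the original bounds.

## 3 The scene of earlier proofs

**Proofs by repeated sweeps** first bound the time needed to visit every state. Thrun does this with two lemmata on counter differences, and then extends both to unknown models. He spends $d$ exploration runs on identifying the model and about $l$ more on propagating utilities (Thrun, 1992).

The shortest proof we can assemble from published parts replaces his lemmata by the analysis of Learning Real-Time A\*, or LRTA\* (Korf, 1990), (Koenig and Simmons, 1992), (Koenig *et al.*, 2001). That analysis has two components: an invariant saying that the counters do not overestimate distances, and a telescoping sum. It bounds one sweep. One must still organize system identification, decide when a sweep is over, reinitialize the counters, and argue by induction over sweeps.

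**Proofs by alternating searches** avoid the sweeps. The bi-directional Q-learning algorithm of (Koenig and Simmons, 1992), (Koenig and Simmons, 1993) is the closest earlier work. It finds optimal paths from all states at the same order of cost as a first search for the goal. For this purpose it marks states whose values are final, and switches between a forward and a backward search, each with its own table. Its analysis has to account for both searches and for the correctness of the marks.

The present proof keeps the telescoping sum and exchanges the distance invariant for another one, Lemma 1, which is just as quick to prove. The sweeps, restarts, marks and switching then become unnecessary. The whole theorem takes about as much argument as a single sweep did.

The ingredients have known sources:

- The counter update is that of LRTA\*, and Lemma 2 is the potential argument of Koenig and Simmons.
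- Trying unknown actions first, the learning rule, and the threshold argument used for Theorem 2 are Thrun's.
- That updates made in order along a shortest path give exact distances is the path-relaxation property behind the Bellman–Ford algorithm (Cormen *et al.*, 2009).
- Lemma 1 is a single-agent form of a principle from distributed computing: a clock that waits for its slowest neighbor measures completed rounds of communication (Awerbuch, 1985), (Boulinier, 2007), (Boulinier and Petit, 2007).
- The word *replay* is borrowed from (Lin, 1992), although no trajectory is stored here.

Our contribution is the observation that the exploration counters already are such clocks for the learning rule. We have not seen it used to prove this theorem.

## 4 Limitations and discussion

**Size of the bounds.** Bounds of the order given in Theorem 1 go back to Koenig and Simmons. The gain claimed here is in the proof.

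**Locality.** An agent with unlimited time between actions can map the environment and then run a shortest-path algorithm, as discussed in (Georgiev *et al.*, 2026). This does not establish Thrun's theorem, which allows only local work. The rules below respect that restriction.

**Rewards.** Thrun's main text also calls the tasks "semi-bounded". The term is not defined there and is absent from the statement he proves, and we need no such assumption. Our argument also extends to arbitrary positive action costs (see the Remark in the Appendix).

**Exploitation and noise.** Like the original theorem, ours counts actions and ignores the reward lost during learning. It says nothing about stochastic environments.

## 5 Conclusion

A counter that steers exploration also records how far dynamic programming has progressed. Once any one counter exceeds twice the depth, a shortest path from every state to the goal has been replayed backward, and learning is complete.

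## Appendix: The complexity of learning by replay

Let $Succ(s)$ be the set of states *other than $s$* that can be reached from $s$ by one action. By ergodicity it is not empty. A *walk* is a sequence of states $s_1,\dots,s_j$ with $s_{i+1}\in Succ(s_i)$, in which states may repeat. The walk has been *replayed* if the learning rule has been applied at $s_j$, at some later time at $s_{j-1}$, and so on down to $s_1$.

### Complexity of learning an optimal policy

**Theorem 1 (Complexity of learning an optimal policy):** *The rules below find a policy that is optimal at all states within $(2l+1)(n+u)$ actions. They use $O(d)$ time per action and store $O(n)$ numbers besides the action model.*

Each state has a counter $c(s)$, initially 0, and an estimate $D(s)$ of its distance to the goal, initially $\infty$.

**Exploration rule:** At the current state $s$, do one of the following, breaking ties arbitrarily.

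- **A.** If some action at $s$ has an unknown outcome, execute it and record the outcome.
- **B.** Otherwise apply *update*$(s)$, choose $s'\in Succ(s)$ with the least counter, set $c(s)\leftarrow c(s')+1$, and move to $s'$.

**Learning rule *update*$(s)$:** If $s$ is the goal, set $D(s)\leftarrow0$. Otherwise set

$$D(s)\leftarrow\min\Big\{D(s),\ 1+\min_{y\in Succ(s)}D(y)\Big\}.$$

For a discount factor $0<\gamma<1$, writing $\hat V=\gamma^{D}$ turns this into Thrun's utility update, with the goal's utility held at 1. The time and storage claims are evident from the rules.

**Lemma 1:** *At all times, every walk that starts at a state $s$ and has at most $c(s)$ states has been replayed.*

**Proof:** The claim is vacuous initially, and replayed walks stay replayed. So we need only check it when Step B assigns $c(s)$. Let $s,s_2,\dots,s_j$ be a walk with $j\le c(s')+1$. If $j\ge2$, then $j-1\le c(s')\le c(s_2)$, so by induction $s_2,\dots,s_j$ was replayed before this step. The update at $s$ completes the replay. □

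**Lemma 2:** *For every $k\ge1$, some counter reaches $k$ within $k(n+u)$ actions.*

**Proof:** Suppose all counters stay below $k$ during the first $t$ actions. Let $\Phi$ be the sum of the counters of all states except the current one, so that initially $\Phi=0$. An action from $s$ to $s'$ changes $\Phi$ by $c(s)-c(s')$, read after the action. This change is 1 in Step B. It is at least $1-k$ in Step A, which occurs at most $u$ times. Hence $t-ku\le\Phi<kn$. □

**Proof of the Theorem:** By Lemma 2, within $(2l+1)(n+u)$ actions some state $s$ has $c(s)\ge2l+1$. Let $x$ be any state, and let $x=x_m,\dots,x_1,x_0$ be a shortest walk from $x$ to the goal. Prefixing a shortest walk from $s$ to $x$ gives a walk with at most $2l+1$ states, which has been replayed by Lemma 1.

Thus $x_0,x_1,\dots,x_m$ have been updated in this order. Since $D$ never increases, these updates give successively

$$D(x_0)=0,\quad D(x_1)\le1,\quad\dots,\quad D(x)\le m.$$

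A finite estimate is always the length of some route to the goal, so $D(x)=m$ from now on. All outcomes at $x$ are known as well, because Step B has been executed there.

At every state, the agent can therefore select an action whose outcome has the least $D$. This policy reaches the goal as early as possible and, if the task continues, returns to it as early as possible each time. It is thus optimal for every discount factor. □

**Remark:** Other values of $k$ give further results. With $k=l+1$, every state has been visited and the model is complete within $(l+1)(n+u)$ actions. This yields Thrun's bounds for the first trial and for system identification. If actions have positive costs, use these in place of the 1 in *update*. A cheapest route has at most $n$ states, so $k=l+n$ gives all cheapest routes within $(l+n)(n+u)$ actions, which is still within Thrun's bounds.

### Complexity with the original counters

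This part is not needed for Theorem 1. Thrun's exploration rule differs from the one above in three ways:

- Every action adds 1 to the counter of the state entered.
- The assignment in Step B is $c(s)\leftarrow\max\{c(s),c(s')+1\}$, so counters never decrease.
- If $s$ has a self-loop, then $s$ itself is also a candidate for $s'$.

**Theorem 2 (Complexity with the original counters):** *With these changes, an optimal policy is found within $(2l+2)\,n\,(n+u)$ actions.*

Put $M=n+u$. The replay argument applies once counters are measured in units of $M$. The next lemma justifies this, and its proof condenses Thrun's threshold argument.

**Lemma 3:** *At every moment, $c(x)\le c(y)+M$ for all states $x$ and all $y\in Succ(x)$.*

**Proof:** Fix a moment, let $m$ be the value of $c(y)$ then, and consider the run up to that moment. Call a state *high* when its counter exceeds $m$, and *low* otherwise. Since $y$ is low throughout, the assignment in Step B never raises $c(x)$ beyond $m+1$. So if $c(x)=m+1+j$ with $j\ge1$, the agent has entered $x$ on $j$ occasions when $x$ was already high. Each such entry ends an excursion that began with the most recent action taken at $x$, and these excursions are disjoint.

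Each excursion contains a Step A or turns some state high. Otherwise its first move goes to a low state, because $y$ is available. Every later move also goes to a low state, since moving to a high one would make the departed state high. The excursion then could not end at $x$.

Step A occurs at most $u$ times, and at most $n-1$ states turn high, once each. Hence $j\le u+n-1$. □

**Proof of the Theorem:** We claim that between actions, for each state $s$ other than the current one, every walk from $s$ with at most $c(s)/M$ states has been replayed. This is vacuous initially, and needs checking only when the agent leaves $s$ for another state.

If it leaves by Step A, then all its actions at $s$ so far were Steps A. So $c(s)$ is the number of entries into $s$, which is at most $u<M$, and the claim is vacuous. If it leaves by Step B, take a walk $s,s_2,\dots,s_j$ with $j\le c(s)/M$. For $j\ge2$, Lemma 3, applied just before the move, gives $j-1\le c(s_2)/M$. So $s_2,\dots,s_j$ was replayed before this step, and the update at $s$ completes the replay.

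Every action raises the sum of all counters by at least 1. After $(2l+2)nM$ actions, some counter is therefore at least $(2l+2)M$. By Lemma 3, that state and any successor of it both have counters of at least $(2l+1)M$, and one of the two is not the current state. All walks from it with at most $2l+1$ states have been replayed, and the proof ends as for Theorem 1. □
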